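# DPO Unchained for Lists: Disentanglement from Human Choice with Any Number of Answers (and, with Ties, for Every Winner at Once)

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2025) showed that, for pairs of answers, a monotone training loss and a model of human choice can be joined through one partial loss of a strictly proper loss. We extend this to lists of any length. On any bounded range of rewards, any strictly increasing loss of an aggregated margin can be joined with any smooth choice model in which answers are substitutes. The loss may be non-convex or discontinuous. We characterize, with no regularity assumption, the functions that are a partial loss of a strictly proper multiclass loss, and deduce exactly when the range of rewards can be unbounded. When ties or second opinions are recorded, a single strictly proper loss matches the training loss for *all* possible winners simultaneously. Counterexamples show that boundedness, smoothness and the extra outcomes cannot be dropped.

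## 1 Introduction

A normative justification for a training loss tells us what training estimates. In preference optimization, the justification has two ingredients: a model of how people choose, and Savage's theory of proper losses (Savage, 1971). Designers therefore need to know which losses are compatible with which models.

Direct Preference Optimization (DPO, Rafailov et al., 2023) uses one compatible couple, the logistic loss and the Bradley–Terry–Luce model. Zhou et al. (2025) found far more freedom. Their main result (their Theorem 4.3, hereafter the *pair theorem*) takes strictly increasing functions $\psi:\mathbb R\to\mathbb R$ and $F:\mathbb R\to[0,1]$ and produces a strictly proper binary loss $(\ell_0,\ell_1)$ with
$$\ell_0\circ F=\psi. \tag{1}$$

This result has two limits. First, it covers two answers, while feedback often concerns a list (Liu et al., 2025). Its proof solves an ordinary differential equation, and on a larger simplex the Bayes risk must also be concave in directions that this equation does not see. Second, it matches only one outcome. Training charges $\psi(z)$ or $\psi(-z)$ according to the winner, and $\ell_1(F(z))$ is in general not $\psi(-z)$. **Two questions follow:**

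*Does the freedom to combine losses and choice models survive for lists? Can the proper loss agree with the training loss whichever answer wins?*

**We answer both.**

- *On proper losses*, we characterize the functions that are a partial loss of a strictly proper loss, for any number of outcomes (Theorem 4.1). The binary case gives the pair theorem, along with two side conditions that it needs when $F$ is not onto (Corollary 4.2).
- *On lists*, our main result extends (1) to **any** number of answers, **any** strictly increasing $\psi$ and **any** smooth model of substitutes, on any bounded range of rewards (Theorem 4.3). We also determine when the range can be unbounded (Theorem 4.4).
- *On the training objective*, ties let us match **all** winners with one strictly proper loss (Theorem 4.5). For pairs, we characterize the abstention models under which every $\psi$ can recover the true rewards (Theorem 5.2).
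- *On sharpness*, Theorem 4.3 fails for $C^1$ models, for two prescribed partial losses, and for unbounded rewards (Theorem 5.1, Lemma 6.1).

Apart from the pair theorem, the closest work is on composite losses. In the differentiable binary case, either partial loss determines the other up to a constant (Shuford et al., 1966), and prescribing both determines the link (Reid & Williamson, 2010). In the multiclass case, Williamson et al. (2016) start from all the partial losses and seek a link, while Reid et al. (2012) fix the proper loss and vary the link. Our data are the link and a single partial loss. Recent DPO theory studies pairwise consistency (Mohri & Zhong, 2026; Wills et al., 2026) or changes the regularizer (Pipano et al., 2026). Chen et al. (2024) add ties to DPO with the log-loss. Proofs are in the Appendix.

## 2 Basic definitions

Fix a prompt and answers $0,1,\dots,d$, with $d\ge1$. A policy assigns them implicit rewards $r_0,\dots,r_d$. These may be DPO's log-ratios or the Bregman rewards of Zhou et al. Only differences will appear, so the normalizing term cancels as in DPO. We call $1,\dots,d$ the *rivals* of answer $0$, and $z_j=r_j-r_0$ their *margins*.

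Let $\Delta$ be the simplex on $\{0,\dots,d\}$ and $\Delta^\circ$ its relative interior. Let $\Theta$ be the relative interior of the simplex $\overline\Theta$ on the rivals. When $d=1$, $\Theta$ is a single point. For $p\in\Delta$ with $p_0<1$, put
$$t=\frac{p_0}{1-p_0},\qquad \theta=\frac{(p_1,\dots,p_d)}{1-p_0},\qquad\text{so that}\quad p=\frac{(t,\theta)}{1+t}.$$
We identify $\Delta^\circ$ with $(0,\infty)\times\Theta$. Derivatives in $\theta$ are taken within the affine hull of $\Theta$.

A *common convexifier* of a family of real functions on $\Theta$ is a function $h:\Theta\to\mathbb R$ whose sum with each member is convex. This is a one-sided form of the control functions used for differences of convex functions (see Hartman, 1959). We write $D_B(\theta\|\theta')=B(\theta)-B(\theta')-(\theta-\theta')^\top\nabla B(\theta')$ for a Bregman divergence. Integrals against $d\psi$ are oriented Riemann–Stieltjes integrals.

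## 3 Foundation

### 3.1 On losses

A loss is a map $\ell=(\ell_0,\dots,\ell_d)$ from $\Delta$ or $\Delta^\circ$ to $\mathbb R^{d+1}$. Its coordinates are its *partial losses*, and its risk is $L(p,q)=p^\top\ell(q)$. It is *strictly proper* if $L(p,q)>L(p,p)$ for all $p\ne q$ in its domain.

**Definition 3.1.** An *aggregator* is a $C^2$ function $u:\mathbb R^d\to\mathbb R$ whose gradient is everywhere non-zero, with non-negative coordinates.

When answer $0$ wins, training charges $\psi(u(z))$. With $u(z)=\log\sum_je^{z_j}$ and the logistic loss $\psi(c)=\log(1+e^c)$, this is the softmax version of DPO. With $\psi(c)=c$, it is an arbitrary aggregator. With $d=1$ and $u(z)=z$, it is the loss in (1).

### 3.2 On choosing from a list

**Definition 3.2.** A *choice model* is a $C^2$ map $P:\mathbb R^d\to\Delta^\circ$ such that, for all distinct rivals $i,j$,
$$\partial_jP_0<0,\qquad \partial_jP_i\le0. \tag{2}$$
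For $d=1$, only the first inequality is required.

In words, improving a rival hurts answer $0$ and helps no other rival. Examples are Luce's model $P(z)\propto(1,e^{z_1},\dots,e^{z_d})$ and the multinomial probit with any non-degenerate covariance. The class is closed under finite mixtures and under contamination by a fixed distribution. We assume neither symmetry nor surjectivity. For $d=1$, $P_1$ plays the role of $F$.

## 4 Beyond the pair

### 4.1 Step 1, which functions are partial losses

**Theorem 4.1.** *Let $f:\Delta^\circ\to\mathbb R$ be any function. There is a strictly proper loss on $\Delta^\circ$ with $\ell_0=f$ if and only if*

1. *$f(\cdot,\theta)$ is strictly decreasing for every $\theta$, and*
2. *the functions*
$$W_s(\theta)=\inf_{t>0}\Big\{st-\int_1^tf(x,\theta)\,dx\Big\},\qquad s\in\operatorname{Im}f, \tag{3}$$
*are finite and have a common convexifier.*

The proof (Appendix I) applies a partial Legendre transform to Savage's representation of proper losses (Savage, 1971; Gneiting & Raftery, 2007). For $d=1$, the second condition follows from the first. This gives the exact form of the pair theorem.

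**Corollary 4.2.** *Let $\psi:\mathbb R\to\mathbb R$ and $F:\mathbb R\to[0,1]$ be strictly increasing. A strictly proper binary loss on $(0,1)$ satisfying (1) exists if and only if*

1. *wherever $F$ is discontinuous from the left (resp. right), so is $\psi$, and*
2. *$\inf F>0$ implies $\inf\psi>-\infty$, and $\sup F<1$ implies $\sup\psi<\infty$.*

Both conditions are automatic when $F$ is onto $(0,1)$, which the proof of Zhou et al. implicitly assumes when it inverts $F$. Otherwise they matter. For example, the logistic loss has no such completion under the noisy model $F(z)=\epsilon+(1-2\epsilon)/(1+e^{-z})$ with $0<\epsilon<1/2$.

### 4.2 Step 2, any loss with any choice model

We now state our main result.

**Theorem 4.3.** *For **any** $d\ge1$, **any** strictly increasing $\psi:\mathbb R\to\mathbb R$, **any** aggregator $u$, **any** choice model $P$ and any compact $K\subset\mathbb R^d$, there is a bounded loss $\ell$, strictly proper on the closed simplex $\Delta$, such that*
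$$\ell_0(P(z))=\psi(u(z))\qquad\text{for all }z\in K. \tag{4}$$

Sums of strictly proper losses are strictly proper. The theorem therefore also covers finite sums $\sum_k\psi_k(u_k(z))$, including the pairwise-sum loss $\sum_j\psi(z_j)$.

The proof (Appendix II) is constructive and gives the regret in closed form. Condition (2) forces all margins to move together when $t$ varies and $\theta$ is fixed. This is the inverse isotonicity of substitutes, familiar in demand theory (Berry et al., 2013). Along each such line we integrate elementary losses, as Schervish (1989) does for two outcomes. Across lines, we add a large quadratic score on $\theta$, which leaves $\ell_0$ untouched. Using a large side bet to deter misreports is an idea from mechanism design (Crémer & McLean, 1988). The required size is bounded using the curvature of the level sets of $u\circ P^{-1}$ and the increments of $\psi$, so $\psi$ needs no regularity.

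### 4.3 Step 3, unbounded rewards

The map $P$ is injective (Lemma A), so $U=u\circ P^{-1}$ is well defined. Call $(P,u)$ *full* if $P$ is onto $\Delta^\circ$ and each $U(\cdot,\theta)$ is onto $\mathbb R$. In that case, let $\tau(\cdot,\theta)$ be the inverse of $U(\cdot,\theta)$. The level set $\{U=c\}$ is then the graph $t=\tau(c,\theta)$. Put
$$T_v(\theta)=\int_0^v\tau(c,\theta)\,d\psi(c). \tag{5}$$
Call a strictly increasing $\psi$ *globally embeddable* if some strictly proper loss on $\Delta^\circ$ satisfies (4) on all of $\mathbb R^d$.

**Theorem 4.4.** *Let $(P,u)$ be full.*

1. *$\psi$ is globally embeddable if and only if the functions $T_v$, $v\in\mathbb R$, have a common convexifier.*
2. *There is a continuous $w\ge0$, depending only on $(P,u)$, such that $\int w\,d\psi<\infty$ implies that $\psi$ is globally embeddable.*
3. *Every strictly increasing $\psi$ is globally embeddable if and only if, for each compact convex $C\subset\Theta$, there is $c_0>0$ such that $\tau(c,\cdot)$ is convex on $C$ for $c\ge c_0$ and concave on $C$ for $c\le-c_0$.*

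The proof is in Appendix III. The only obstruction is curvature of the level sets that accumulates at infinite margins. For pairs, level sets are points, which explains why the pair theorem meets no such obstruction.

### 4.4 Every winner all at once

Suppose now that feedback is a set $S\subset\{0,\dots,d\}$ of size one (a winner) or two (a tie). For a positive distribution $Q$ on these sets, let $Q^{(i)}$ be its conditional law given $i\in S$. We list its $d+1$ outcomes as $\{i\}$ followed by $\{i,j\}$, $j\ne i$. Write $z^{(i)}=(r_j-r_i)_{j\ne i}$.

A *tie model* is a family of positive distributions $Q(r)$, depending only on reward differences, such that $z^{(i)}\mapsto Q(r)^{(i)}$ is a choice model for every $i$. Here are two examples.

- **Davidson–Luce with two-way ties** (Davidson, 1970; Firth et al., 2019). Here $Q_{\{i\}}\propto e^{r_i}$ and $Q_{\{i,j\}}\propto\nu e^{(r_i+r_j)/2}$, with $\nu>0$. Each $Q^{(i)}$ is Luce's model with rescaled and shifted margins.
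- **A second opinion.** Two annotators choose independently from a positive $C^2$ law $p(r)$ that depends on reward differences and has $\partial p_i/\partial r_j<0$ for $i\ne j$. Let $S$ be the set of answers chosen. Then $Q^{(i)}=(p_i,(2p_j)_{j\ne i})/(2-p_i)$, which satisfies (2).

**Theorem 4.5.** *Take any tie model, any strictly increasing $\psi_0,\dots,\psi_d$, any aggregators $u_0,\dots,u_d$ and any compact $K\subset\mathbb R^{d+1}$. There is a bounded loss $\Lambda$, strictly proper on all positive distributions over winners and ties, such that*
$$\Lambda_{\{i\}}(Q(r))=\psi_i\big(u_i(z^{(i)})\big)\qquad\text{for all }i\text{ and all }r\in K.$$
*If $S\sim Q(r^*)$, the minimizers of $r\mapsto\mathbb E\,\Lambda_S(Q(r))$ are exactly $r^*$ and its shifts by a constant.*

The proof is in Appendix IV. The designer thus picks the loss on every decisive example, and the choice model enters only through the loss on ties. The usefulness of repeated labels is known from other settings (Casalaina-Martin et al., 2017; Cheng & Duchi, 2025).

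## 5 Aftershocks

### 5.1 There can be only one

The pair theorem tolerates a rough $F$. For lists, smoothness of the model matters, and so do the extra outcomes in Theorem 4.5.

**Theorem 5.1.** *Let $u(z)=\log\sum_je^{z_j}$.*

1. *For $d=2$, there is a $C^1$ map $P$ satisfying (2) for which (4) fails for every strictly increasing $\psi$, every strictly proper loss on $\Delta^\circ$ and every neighborhood $K$ of $0$.*
2. *Let $d\ge2$, let $P$ be Luce's model and let $\psi$ be strictly increasing. Suppose a strictly proper loss satisfies $\ell_i(P(z))=\psi(u(z^{(i)}))$ for $i=0,1$ on a non-empty open set of margins. Then $\psi(c)=\alpha\log(1+e^c)+\beta$ on a non-empty open interval, for some constants $\alpha,\beta$. If the set is $\mathbb R^d$, the interval is $\mathbb R$.*

The proof is in Appendix V. The second part is a relative of the classical fact that separable proper losses are logarithmic (Savage, 1971; see also Zhou et al., Theorem 5.1). Here only two partial losses are constrained.

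### 5.2 The ties that bind

For pairs, we can say exactly which models allow both winners to be matched, with no smoothness or boundedness. Let $F:\mathbb R\to[0,1]$ be strictly increasing. At true margin $x$, the rival wins with probability $F(x)$, answer $0$ wins with probability $F(-x)$, and the annotator abstains with probability $A(x)=1-F(x)-F(-x)\ge0$. If abstentions are charged $\kappa$, predicting $z$ has risk
$$R(x,z)=F(x)\psi(-z)+F(-x)\psi(z)+A(x)\kappa(z).$$

**Theorem 5.2.** *The following are equivalent.*

1. *For every strictly increasing $\psi$, there is $\kappa:\mathbb R\to\mathbb R$ such that $R(x,z)>R(x,x)$ whenever $z\ne x$.*
2. *$A$ is everywhere positive and $F/A$ is non-decreasing.*

The proof is in Appendix VI. Davidson's model qualifies, with $F/A=e^{z/2}/\nu$. So does the model $F(z)=1/(1+e^{\gamma-z})$, $\gamma>0$, of Rao & Kupper (1967), where $F/A=1/((e^{2\gamma}-1)F(-z))$. No model with $F(0)=1/2$ qualifies, and the bearability axiom of Zhou et al. forces this value. To have both winners matched for every $\psi$, one must allow abstention between equally good answers.

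## 6 Toy example

The criterion of Theorem 4.4 can be made explicit.

**Lemma 6.1.** *Let $d\ge2$, let $P$ be Luce's model and let $u(z)=\rho^{-1}\log\sum_je^{\rho z_j}$, with $\rho>0$. If $\rho=1$, every strictly increasing $\psi$ is globally embeddable. Otherwise, $\psi$ is globally embeddable if and only if*
$$\int_0^\infty e^{-c}\,d\psi(c)<\infty\quad(\rho<1),\qquad\qquad\int_{-\infty}^0e^{-c}\,d\psi(c)<\infty\quad(\rho>1).$$

The proof is in Appendix III. The table shows which losses are globally embeddable. On bounded margins, all of them are covered by Theorem 4.3.

| $\psi(c)$ | $\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| $\log(1+e^{\rho c})$ | yes | yes | yes |
| $\log(1+e^{c})$ | yes | yes | no |
| $e^c$ | no | yes | no |

In particular, the convex analytic loss $\log\big(1+\sqrt{e^{2z_1}+e^{2z_2}}\big)$ shows that compactness cannot be removed from Theorem 4.3.

To illustrate Theorem 5.2, take Davidson's model and $\psi(z)=e^z$. Discarding ties gives the minimizer $z=x/2$. Charging $\kappa(z)=-(4/\nu)\cosh(z/2)$ gives
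$$\partial_zR(x,z)=\frac{2A(x)}{\nu}\big(\sinh(z-x/2)-\sinh(z/2)\big).$$
This has the sign of $z-x$, so the true margin is recovered.

## 7 Conclusion: where the choice model goes

The independence of the training loss from the choice model extends from pairs to lists of any length. Its limits are a smoothness requirement on the model and a curvature condition at infinite margins. With ties or a second annotator, it holds for every winner simultaneously, and the resulting objective identifies the true reward differences. These are population statements, and the loss on ties requires knowing the model. Learning that loss together with the policy remains open.

---

# Appendix

Auxiliary results are labeled by letters.

## I Proofs of Theorem 4.1 and Corollary 4.2

Write $\ell=(f,\lambda)$, with $\lambda$ taking values in $\mathbb R^d$. For $p$ with coordinates $(t,\theta)$,
$$(1+t)L(p,q)=tf(q)+\theta^\top\lambda(q).$$
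Under condition 1, put $g(t,\theta)=\int_1^tf(x,\theta)\,dx$. If $s=f(t',\theta)$, then for $t\ne t'$,
$$\big(st-g(t,\theta)\big)-\big(st'-g(t',\theta)\big)=\int_{t'}^t\big(s-f(x,\theta)\big)\,dx>0. \tag{6}$$
So the infimum defining $W_s(\theta)$ is attained at $t'$ and nowhere else.

**Sufficiency.** Let $h$ be a common convexifier. Each $B_s=W_s+h+\|\cdot\|^2$ is finite and strictly convex on the relatively open set $\Theta$. For $q$ with coordinates $(t',\theta')$, set $s=f(q)$ and choose an affine function supporting $B_s$ at $\theta'$. Since the coordinates of $\theta$ sum to one, this function can be written $\theta\mapsto-\theta^\top\lambda(q)$. This defines $\lambda$. For any $(t,\theta)$,
$$ts+\theta^\top\lambda(q)\ \ge\ ts-B_s(\theta)\ \ge\ g(t,\theta)-h(\theta)-\|\theta\|^2 .$$
The right side does not depend on $q$. The first inequality is an equality exactly when $\theta=\theta'$. In that case, by (6), the second is an equality exactly when $t=t'$. Hence $\ell$ is strictly proper.

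**Necessity.** Add the two properness inequalities between $(t,\theta)$ and $(t',\theta)$, for $t\ne t'$. This gives $(t-t')(f(t,\theta)-f(t',\theta))<0$, which is condition 1.

The function $G(t,\theta)=\inf_q\{tf(q)+\theta^\top\lambda(q)\}$ is jointly concave, and the infimum is attained at $q=p$. So $G$ is finite and $f(t,\theta)$ is a supergradient of $G(\cdot,\theta)$ at $t$. It follows that $G(t,\theta)-G(1,\theta)=g(t,\theta)$. With $h=-G(1,\cdot)$, we get
$$W_s(\theta)+h(\theta)=\inf_{t>0}\{st-G(t,\theta)\}.$$
This is a partial infimum of a jointly convex function, so it is convex with values in $[-\infty,\infty)$. On a relatively open convex set, such a function is either finite everywhere or identically $-\infty$. For $s\in\operatorname{Im}f$, it is finite somewhere by (6). ∎

**Proof of Corollary 4.2.** When $d=1$, (6) makes each $W_s$ finite, and convexity on a point is vacuous. Since $F$ is strictly increasing, it takes values in $(0,1)$. As $p_1=1/(1+t)$, Theorem 4.1 says that the loss exists exactly when $\psi\circ F^{-1}$ has a strictly increasing real extension $\ell_0$ from $\operatorname{Im}F$ to $(0,1)$.

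Suppose the extension exists. If $F(z-)<F(z)$, then $\psi(z-)\le\ell_0(F(z-))<\psi(z)$. If $\inf F>0$, then $\psi\ge\ell_0(\inf F)$. The other two cases are symmetric.

Conversely, $(0,1)\setminus\operatorname{Im}F$ is the disjoint union of the non-empty intervals among
$$[F(z-),F(z)),\qquad(F(z),F(z+)],\qquad(0,\inf F],\qquad[\sup F,1).$$
Send these by increasing affine maps onto, respectively,
$$[\psi(z-),\psi(z)),\qquad(\psi(z),\psi(z+)],\qquad(\inf\psi-1,\inf\psi],\qquad[\sup\psi,\sup\psi+1).$$
The two conditions ensure that the targets needed are non-empty real intervals. The resulting extension is strictly increasing. ∎

## II Proof of Theorem 4.3

We need two lemmas. Inequalities between vectors are coordinatewise.

**Lemma A.** *$P$ is a $C^2$ diffeomorphism onto an open set $O\subset\Delta^\circ$. On $O$, the function $U=u\circ P^{-1}$ has $\partial_tU<0$. Moreover, $U(t',\theta)>U(t,\theta)$ whenever $t'<t$ and both points lie in $O$.*

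*Proof.* Let $M$ be a $d\times d$ matrix with non-positive off-diagonal entries and positive column sums. We claim that $Mx\ge0$ implies $x\ge0$. Otherwise $I=\{j:x_j<0\}$ is non-empty, and
$$\sum_{i\in I}(Mx)_i=\sum_{j\in I}x_j\sum_{i\in I}M_{ij}+\sum_{j\notin I}x_j\sum_{i\in I}M_{ij}<0,$$
because the inner sums are positive for $j\in I$ and non-positive for $j\notin I$. This contradiction proves the claim. Applying the claim to $\pm x$ shows that $M$ is invertible. Also, $Mx>0$ implies $x>0$, since $x\ge0$ and $x_i=0$ would give $(Mx)_i\le0$.

By (2), the Jacobian $J$ of $(P_1,\dots,P_d)$ is such a matrix: its $j$-th column sums to $-\partial_jP_0$. So is the average $\bar J$ of $J$ over a segment $[z,z']$, and
$$\big(P_j(z')-P_j(z)\big)_{j\ge1}=\bar J\,(z'-z).$$
Thus $P$ is injective with invertible Jacobian, which gives the first statement.

The rivals' probabilities are $\theta/(1+t)$, and they all increase strictly when $t$ decreases to $t'$. The corresponding margins therefore satisfy $z'>z$, so $u(z')>u(z)$. Finally, $\partial_tz=-J^{-1}\theta/(1+t)^2<0$, so $\partial_tU<0$. ∎

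**Lemma B.** *For every compact $E\subset O$, there is a $C^2$ function $V$ on $(0,\infty)\times\Theta$ such that $\partial_tV<0$, $V=U$ on $E$, and $V=-\log t$ outside a compact set.*

*Proof.* Let $C$ be the projection of $E$ on $\Theta$, and fix $\theta_0\in C$. The slice $E_0=\{t:(t,\theta_0)\in E\}$ is compact. Choose a finite union $I$ of disjoint, non-degenerate compact intervals with $E_0\subset\operatorname{int}I$ and $I\times\{\theta_0\}\subset O$. Choose $0<t_-<\min I$ and $t_+>\max I$ with
$$-\log t_->U(\min I,\theta_0),\qquad-\log t_+<U(\max I,\theta_0).$$
Set $\zeta=U(\cdot,\theta_0)$ on $I$ and $\zeta(t)=-\log t$ outside $(t_-,t_+)$. By Lemma A, $\zeta$ is strictly decreasing on this whole set, with negative derivative. On each of the finitely many gaps, choose a negative $C^1$ function that matches $\zeta'$ and $\zeta''$ at both ends and whose integral is the required negative increment. Integrating extends $\zeta$ to a $C^2$ function on $(0,\infty)$ with $\zeta'<0$.

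Take a smooth $\chi$, compactly supported in $\operatorname{int}I$ and equal to $1$ near $E_0$. Put
$$V_0(t,\theta)=\zeta(t)+\chi(t)\big(U(t,\theta)-U(t,\theta_0)\big),$$
where the last term is zero for $t\notin I$. By compactness, $\theta_0$ has an open neighborhood $N_0\subset\Theta$ such that:

- $I\times N_0\subset O$;
- $\partial_tV_0<0$ on $(0,\infty)\times N_0$;
- $\chi(t)=1$, and hence $V_0=U$, at every $(t,\theta)\in E$ with $\theta\in N_0$.

Cover $C$ by finitely many such neighborhoods $N_k$, with functions $V_k$. Take smooth $\beta_k\ge0$, compactly supported in $N_k$, whose sum is at most $1$ and equals $1$ on $C$. Then
$$V(t,\theta)=\sum_k\beta_k(\theta)V_k(t,\theta)-\Big(1-\sum_k\beta_k(\theta)\Big)\log t$$
has the required properties. ∎

**Construction of the loss.** Apply Lemma B with $E=P(K)$. Extend $V$ by $-\log t$ to all $\theta$ in the affine hull of $\Theta$. Each $V(\cdot,\theta)$ is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. In this proof, $\tau(\cdot,\theta)$ denotes its inverse. By the implicit function theorem, $\tau$ is $C^2$. It equals $e^{-c}$ outside a compact set.

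Choose $b$ with $u(K)\subset[-b,b]$. Only the values of $\psi$ on this interval appear in (4), so we may redefine
$$\psi(c)=\psi(b)+e^{-b}-e^{-c}\quad(c>b),\qquad\psi(c)=\psi(-b)+e^{2c}-e^{-2b}\quad(c<-b).$$
Now $\psi$ is bounded and strictly increasing, and $\int e^{-c}d\psi<\infty$. Define $\psi(\pm\infty)$ by limits, and define $T_v$ by (5) for $v\in[-\infty,\infty]$.

The $\theta$-derivatives of $\tau$ of orders one and two are continuous and compactly supported. Hence $T_v$ is $C^2$, and its value, gradient and Hessian are bounded uniformly in $v$ and $\theta\in\overline\Theta$. Let $m$ bound the operator norm of the Hessian, and set
$$B_v(\theta)=T_v(\theta)+(1+m/2)\|\theta\|^2,\qquad\text{so that}\quad D_{B_v}(\theta\|\theta')\ge\|\theta-\theta'\|^2 .$$

Attach a pair $(v,\theta)$ to each $q\in\Delta$ as follows.

- If $q_0<1$, keep its coordinate $\theta$ and put $v=V(t,\theta)$, with $v=+\infty$ when $t=0$.
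- If $q_0=1$, put $v=-\infty$ and let $\theta$ be the barycenter.

This assignment is injective. With $e_j$ the vertices of $\overline\Theta$, define
$$\ell_0(q)=\psi(v),\qquad\ell_j(q)=-B_v(\theta)-(e_j-\theta)^\top\nabla B_v(\theta)\quad(j\ge1). \tag{7}$$
This loss is bounded. It satisfies (4) because $V=U$ on $P(K)$.

**Strict properness.** Let $p\ne q$ have pairs $(v,\theta)$ and $(v',\theta')$. If $p_0=1$, the regret is $\psi(v')-\psi(-\infty)>0$. Otherwise let $t=p_0/(1-p_0)$. By (7),
$$(1+t)L(p,q)=t\psi(v')-B_{v'}(\theta)+D_{B_{v'}}(\theta\|\theta').$$
Subtracting the same expression for $q=p$ gives
$$(1+t)\big(L(p,q)-L(p,p)\big)=\int_v^{v'}\big(t-\tau(c,\theta)\big)\,d\psi(c)+D_{B_{v'}}(\theta\|\theta'). \tag{8}$$
We have $t=\tau(v,\theta)$, with the convention $\tau(+\infty,\theta)=0$. The integrand is therefore positive for $c>v$ and negative for $c<v$. It is continuous and $\psi$ is strictly increasing, so the oriented integral is positive unless $v'=v$. The last term is positive unless $\theta'=\theta$. Since $p\ne q$, the sum is positive. ∎

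## III Proofs of Theorem 4.4 and Lemma 6.1

**Lemma C.** *Let $f$ satisfy condition 1 of Theorem 4.1, and fix $\theta$. Let $\tau:[a,b]\to(0,\infty)$ be $C^1$, with $\tau'<0$ and $f(\tau(c),\theta)=\psi(c)$. Then*
$$W_{\psi(b)}(\theta)-W_{\psi(a)}(\theta)=\int_a^b\tau\,d\psi .$$

*Proof.* By (6), $W_{\psi(c)}(\theta)=\psi(c)\tau(c)-g(\tau(c),\theta)$. A change of variable gives $g(\tau(b),\theta)-g(\tau(a),\theta)=\int_a^b\psi\,d\tau$. Integration by parts concludes. ∎

Put $\phi(\theta)=-\sum_j\log\theta_j\ge0$. The sets $C_k=\{\phi\le k\}$, for real $k\ge0$, are compact and convex, and they exhaust $\Theta$.

**Lemma D.** *A family of $C^2$ functions on $\Theta$ whose Hessians are uniformly bounded below on each $C_k$ has a common convexifier.*

*Proof.* Choose a non-decreasing $m\ge0$ such that all the Hessians are $\succeq-m(k)\,\mathrm{Id}$ on $C_k$. Choose a convex $C^2$ function $\eta$ on $[0,\infty)$ with $\eta'\ge m$. Since $\nabla^2\phi\succeq\mathrm{Id}$, the function $h=\eta\circ\phi$ satisfies $\nabla^2h\succeq\eta'(\phi)\nabla^2\phi\succeq m(\phi)\,\mathrm{Id}$. ∎

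**Part 1.** By Lemma A, $f=\psi\circ U$ satisfies condition 1 of Theorem 4.1, and $\tau$ is $C^2$ with $\partial_c\tau<0$. The image of $f$ is $\psi(\mathbb R)$. Each $W_{\psi(v)}$ is finite by (6), and $W_{\psi(v)}=W_{\psi(0)}+T_v$ by Lemma C. So $h$ convexifies all $W_{\psi(v)}$ exactly when $h+W_{\psi(0)}$ convexifies all $T_v$. Apply Theorem 4.1.

**Part 2.** The function $c\mapsto\sup_{\theta\in C_{|c|}}\|\nabla_\theta^2\tau(c,\theta)\|$, with $\sup\emptyset=0$, is locally bounded. Let $w$ be a continuous majorant. For $\theta\in C_k$ and all $v$,
$$\|\nabla^2T_v(\theta)\|\le\int_{-k}^k\|\nabla^2_\theta\tau(c,\theta)\|\,d\psi(c)+\int w\,d\psi .$$
The right side is bounded on $C_k$. Apply Lemma D and Part 1.

**Part 3, sufficiency.** Take the $c_0$ associated with $C_{k+1}$, whose interior contains $C_k$. For $|v|\le c_0$, the Hessians of $T_v$ are uniformly bounded on $C_k$. For $v>c_0$, the function $T_v-T_{c_0}$ is convex on $C_{k+1}$. For $v<-c_0$, so is $T_v-T_{-c_0}=-\int_v^{-c_0}\tau\,d\psi$. Apply Lemma D and Part 1.

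**Part 3, necessity.** Suppose first that $\tau(c_n,\cdot)$ is not convex on $C$ along a sequence $0<c_1<c_2<\cdots$ tending to infinity. By continuity, midpoint convexity fails. So there are $\theta_n,\theta_n'\in C$ with $\Gamma_n(\tau(c_n,\cdot))>0$, where
$$\Gamma_n(\varphi)=\varphi\Big(\frac{\theta_n+\theta_n'}2\Big)-\frac{\varphi(\theta_n)+\varphi(\theta_n')}2 .$$
Take $\psi(c)=c+\sum_nM_n\mathbf 1[c\ge c_n]$. Then
$$T_{c_n}=\int_0^{c_n}\tau(c,\cdot)\,dc+\sum_{k\le n}M_k\,\tau(c_k,\cdot).$$
We can therefore choose $M_n>0$ successively so that $\Gamma_n(T_{c_n})\ge n$. A common convexifier $h$ would be convex, because $T_0=0$, and hence bounded on $C$. This would give $n\le-\Gamma_n(h)\le2\sup_C|h|$ for all $n$, a contradiction.

If instead concavity fails along a negative sequence $c_n\downarrow-\infty$, take $\psi(c)=c-\sum_nM_n\mathbf 1[c\le c_n]$. The sum in $T_{c_n}$ changes sign, and the same argument applies to $-\tau(c_n,\cdot)$. ∎

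**Proof of Lemma 6.1.** Under Luce's model, $z_j=\log(\theta_j/t)$. So $(P,u)$ is full, and $\tau(c,\theta)=e^{-c}N(\theta)$ with $N(\theta)=(\sum_j\theta_j^\rho)^{1/\rho}$. Hence $T_v=I(v)N$, where $I(v)=\int_0^ve^{-c}d\psi$ is increasing.

If $\rho=1$, then $N$ is constant and $h=0$ is a common convexifier.

If $\rho>1$, then $N$ is convex and not affine. When $I(-\infty)$ is finite, $h=-I(-\infty)N$ is a common convexifier. When it is infinite, suppose some $h$ were one. Dividing $I(v)N+h$ by $|I(v)|$ and letting $v\to-\infty$ would show that $-N$ is convex, which is false.

If $\rho<1$, then $N$ is concave and not affine, and the same argument applies with $I(+\infty)$. ∎

## IV Proof of Theorem 4.5

For each $i$, apply Theorem 4.3 to $\psi_i$, $u_i$, the choice model $z^{(i)}\mapsto Q(r)^{(i)}$ and the compact set $\{z^{(i)}:r\in K\}$. This gives a bounded strictly proper loss $\ell^{(i)}$ on the outcomes containing $i$, with risk $L^{(i)}$. For any positive distribution $Q'$, define
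$$\Lambda_S(Q')=\sum_{i\in S}\ell^{(i)}_S\big(Q'^{(i)}\big).$$
For $S=\{i\}$ the sum has one term, which gives the required identity.

Write $m_i(Q)=\sum_{S\ni i}Q_S$. The risk of $Q'$ under a positive $Q$ is
$$\sum_im_i(Q)\,L^{(i)}\big(Q^{(i)},Q'^{(i)}\big).$$
It is minimal exactly when $Q'^{(i)}=Q^{(i)}$ for all $i$. In that case $Q'_S/Q_S=m_i(Q')/m_i(Q)$ whenever $i\in S$. Taking $S=\{i,j\}$ shows that this ratio does not depend on $i$. Both distributions sum to one, so $Q'=Q$.

Finally, $Q(r)=Q(r^*)$ forces equal reward differences, by Lemma A applied to $Q^{(0)}$. ∎

## V Proof of Theorem 5.1

**Part 1.** Let $\omega$ be a primitive of a continuous nowhere differentiable function. Let $\chi$ be smooth and compactly supported on $\mathbb R^2$, and equal to $1$ near $0$. With $P^{\rm Luce}$ denoting Luce's model, set
$$P(z)=P^{\rm Luce}\big(z+\epsilon\,\chi(z)\,\omega(z_1-z_2)\,(1,1)\big).$$
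Luce's model satisfies (2) strictly. The perturbation is compactly supported and tends to zero in $C^1$ with $\epsilon$. So $P$ satisfies (2) for some $\epsilon>0$, which we fix.

For $z$ near $0$, the point $P(z)$ has coordinates satisfying
$$\theta_1/\theta_2=e^{z_1-z_2},\qquad t=e^{-u(z)}N(\theta),\qquad\text{where}\quad N(\theta)=e^{-\epsilon\,\omega(\log(\theta_1/\theta_2))}.$$
Suppose (4) holds near $0$. The map $z\mapsto(u(z),z_1-z_2)$ is a homeomorphism of $\mathbb R^2$. Hence there are $a<b$ and an open interval $I\subset\Theta$ such that $\ell_0(e^{-c}N(\theta),\theta)=\psi(c)$ on $[a,b]\times I$. By Lemma C with $f=\ell_0$,
$$W_{\psi(b)}-W_{\psi(a)}=N\int_a^be^{-c}\,d\psi\qquad\text{on }I.$$
The integral is positive, so Theorem 4.1 makes $N$ a difference of convex functions on $I$. Then $N'$ is a difference of monotone functions and is differentiable almost everywhere. Since $N$ is positive and $C^1$, and $\theta\mapsto\log(\theta_1/\theta_2)$ is a smooth diffeomorphism, $\omega'$ is differentiable somewhere. This is a contradiction.

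**Part 2.** Under Luce's model, $u(z^{(i)})=\log((1-p_i)/p_i)$. The hypothesis thus reads $\ell_i(p)=\varphi(p_i)$ for $i=0,1$ on an open set, where $\varphi(x)=\psi(\log((1-x)/x))$.

Fix a positive distribution $\xi$ on $\{2,\dots,d\}$ such that the slice $p=(a,b,\xi)/(1+a+b)$, $a,b>0$, meets this open set. The function $G(a,b)=(1+a+b)L(p,p)$ is finite and concave, with supergradient $(\ell_0(p),\ell_1(p))$. It is locally Lipschitz, so this supergradient is its distributional gradient. Equality of mixed derivatives gives
$$\partial_b[\varphi(p_0)]=\partial_a[\varphi(p_1)]$$
as distributions, wherever the hypothesis holds.

The map $(a,b)\mapsto(p_0,p_1)$ is a smooth diffeomorphism onto the open triangle. It satisfies $\partial_bp_0=-p_0/(1+a+b)$ and $\partial_ap_1=-p_1/(1+a+b)$. Therefore
$$p_0\varphi'(p_0)=p_1\varphi'(p_1)$$
as distributions in $(p_0,p_1)$. The left side has zero derivative in $p_1$, and the right side has zero derivative in $p_0$. So both equal a constant $-\alpha$ on any connected open set where the hypothesis holds.

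On the projection of that set, $\varphi(x)=-\alpha\log x+\beta$ almost everywhere, and then everywhere because $\varphi$ is monotone. Substituting $x=1/(1+e^c)$ gives the claim. If the hypothesis holds on $\mathbb R^d$, use the whole triangle. ∎

## VI Proof of Theorem 5.2

Note that $F>0$ and that $A$ is even.

**1 implies 2.** Take $x<z$, both non-negative or both non-positive. Put
$$\alpha=\psi(z)-\psi(x),\qquad\beta=\psi(-x)-\psi(-z),\qquad\delta=\kappa(z)-\kappa(x).$$
The intervals $(x,z)$ and $(-z,-x)$ are disjoint, so a suitable $\psi$ realizes any $\alpha,\beta>0$. The inequalities $R(x,z)>R(x,x)$ and $R(z,x)>R(z,z)$ read
$$F(-x)\alpha-F(x)\beta+A(x)\delta>0,\qquad-F(-z)\alpha+F(z)\beta-A(z)\delta>0.$$
If $A(x)=0$, the first fails when $\beta/\alpha$ is large. So $A>0$ everywhere. Put $\mu=F/A$. Divide the two inequalities by $A(x)$ and $A(z)$ respectively, and add them:
$$\big(\mu(-x)-\mu(-z)\big)\alpha+\big(\mu(z)-\mu(x)\big)\beta>0.$$
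Letting $\alpha\to0$ gives $\mu(z)\ge\mu(x)$. Thus $\mu$ is non-decreasing on both closed half-lines, hence on $\mathbb R$.

**2 implies 1.** Again let $\mu=F/A$. On $(\inf\psi,\sup\psi)$, put $\psi^-(y)=\sup\{c:\psi(c)\le y\}$. This function is non-decreasing and satisfies $\psi^-(\psi(c))=c$. Define
$$k(z)=\int_{\psi(0)}^{\psi(z)}\mu(-\psi^-(y))\,dy,\qquad\kappa(z)=-k(z)-k(-z).$$
Then $R(x,z)=R(-x,-z)$, so it is enough to treat $z>x$. We have
$$\frac{R(x,z)-R(x,x)}{A(x)}=\int_{\psi(x)}^{\psi(z)}\big(\mu(-x)-\mu(-\psi^-(y))\big)\,dy+\int_{\psi(-z)}^{\psi(-x)}\big(\mu(-\psi^-(y))-\mu(x)\big)\,dy .$$
Both integrands are non-negative. With $c=(x+z)/2$, the right side is at least
$$\big(\mu(-x)-\mu(-c)\big)\big(\psi(z)-\psi(c)\big)+\big(\mu(c)-\mu(x)\big)\big(\psi(-c)-\psi(-z)\big).$$
The ratio $\mu(s)/\mu(-s)=F(s)/F(-s)$ is strictly increasing in $s$. So the two differences of $\mu$ cannot both vanish, and the bound is positive. ∎
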